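\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref,algorithm,algpseudocode,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Tx}{\mathit{Tx}}
\newcommand{\Tp}{\mathit{Tp}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\Ep}{\mathit{Ep}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Scheduling with a processing time oracle:\\ exactly optimal deterministic strategies in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ jobs on a single machine, each of hidden length $p$ or $p+x$, with the sum of completion times as objective. A test takes one time unit and reveals the length of one job. Dufossé, Dürr, Nadal, Trystram and Vásquez computed the best \emph{two-phase} strategy for the competitive ratio, in time $O(n^2)$ in the non-adaptive model and $O(n^3)$ in the adaptive model. The optimality of these strategies among all strategies rested on a conjecture.

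We solve both games with no assumption on the shape of the strategy. For all $n,p,x$ and in both models, some optimal deterministic strategy has \emph{three phases}: it executes some jobs untested, tests some jobs, and executes the rest untested. This optimality is exact for every $n$, and the first phase cannot always be omitted. An optimal strategy can be computed with $O(n\log^2 n)$ arithmetic operations in the non-adaptive model and $O(n\log^4 n)$ in the adaptive model. It then needs constant time per job, whatever the adversary does. For rational $p$ and $x$, a recent result on integer quadratic programming lets us solve the non-adaptive game in time polynomial in the binary length of $n,p,x$.
\end{abstract}

\section{Introduction}

A scheduler who does not know the length of a job can often find it out at a price. If the measurement uses the same machine as the jobs, it delays every job that is still waiting. The scheduler then has to decide how many measurements to make, and when to make them.

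Such questions belong to optimization under \emph{explorable uncertainty}, which goes back to Kahan~\cite{kahan}. Several scheduling models of this kind have been studied. Levi, Magnanti and Shaposhnik~\cite{levi} let a test reveal job parameters drawn from a known distribution. In the adversarial model of Dürr, Erlebach, Megow and Meißner~\cite{durr}, extended by Albers and Eckl~\cite{albers}, a test may shorten the job. Dogeas, Erlebach and Liang~\cite{dogeas} make all tests obligatory. Rozhoň~\cite{rozhon} recently found optimal asymptotic ratios in several of these models. For tests that only give information, he obtains a randomized algorithm that is instance-optimal on bounded inputs up to an additive $o(n^2)$. That result does not address the deterministic game considered here.

We study the model of Dufossé, Dürr, Nadal, Trystram and Vásquez~\cite{oracle}. There are two job lengths, tests are optional and only give information, and a deterministic algorithm is compared with an optimum that knows all lengths. They optimize over two-phase strategies, which make all their tests before executing any untested job, and they conjecture that this restriction loses nothing. Their $O(n^3)$ theorem for the adaptive model assumes the conjecture, and so does their proof that tested long jobs should be executed last. They ask for better running times, and they point out that even their non-adaptive procedure is not polynomial in the size of the input $n,p,x$.

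\section{Our Contribution}
\label{sec:contribution}

An example shows why two phases are not enough. Take $n=21$, $p=500$ and $x=3$, so that the optimal cost lies between $115500$ and $116193$. Let tested short jobs be executed at once and tested long jobs at the end. The excess of a schedule over the optimum has two sources. Each test costs the number of jobs it delays, and each pair with a long job before a short one costs $x$.

Against a two-phase strategy, adaptive or not, let all tested jobs be long. If testing stops after $a$ jobs, let the first half of the others, rounded down, be long too. The excess is
\[
21a+3\left\lfloor (21-a)^2/4\right\rfloor=294+3\left\lfloor (a-7)^2/4\right\rfloor\ge 294 .
\]
Now execute one job untested, test eight jobs, and execute twelve untested. If $c$ tested jobs are short, the tests cost at most $160-\binom c2$ and there are at most $c+42$ badly ordered pairs. The excess is thus at most $286+3c-\binom c2\le292$. Since $292/115500<294/116193$, this strategy has the better ratio. Completing one job at the start, even a long one, has made all later tests cheaper. An opening phase with a similar purpose is used in \cite{durr} for a different kind of test.

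One might expect that further alternations between testing and executing gain a little more, in particular for an adaptive algorithm that exploits rounding effects. Our main result is that they gain nothing. \emph{For every $n,p,x$, in both models, the smallest competitive ratio of any deterministic algorithm is attained by a three-phase strategy} (Theorems~\ref{thm:na} and~\ref{thm:ad}). The competing algorithms may execute tested jobs whenever they like. In the adaptive model the length of the first phase is fixed in advance, and the only adaptive decision is when to stop testing.

This structure also gives faster algorithms (Theorems~\ref{thm:natime} and~\ref{thm:adtime}). As in \cite{oracle}, the bounds in the table count arithmetic operations, including rounding.
\begin{center}
\begin{tabular}{lll}
 & best two-phase strategy \cite{oracle} & best of all strategies\\ \hline
non-adaptive & $O(n^2)$ & $O(n\log^2n)$\\
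adaptive & $O(n^3)$ & $O(n\log^4n)$\\
adaptive, per job, any adversary & $O(n^3)$ & $O(1)$
\end{tabular}
\end{center}
For rational $p,x$ we also solve the non-adaptive game in time polynomial in the input size. This uses a theorem from a recent preprint of Ari and Hildebrand~\cite{ari}, on which nothing else in the paper depends.

From \cite{oracle} we take the accounting by ranks, the replacement of the ratio by a difference, and the view of test outcomes as a walk on a grid. Our proofs are built on a potential $\Phi$ that ignores the lengths of the untested jobs seen so far. It is always an upper bound on the payoff of stopping, and we show that the adversary can attain it whenever this is needed.

\section{Problem settings}

The numbers $n$ and $p,x>0$ are known. Each job is \emph{short}, of length $p$, or \emph{long}, of length $p+x$. Jobs are not preempted, and we may assume that there is no idle time. As the jobs look alike, the algorithm handles them in the order of their indices. It either tests the next job ($T$), which takes one time unit, or executes it untested ($E$). Either action reveals the length. A tested job may be executed at any later moment.

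A \emph{history} is a word over the four letters $\Tp,\Tx,\Ep,\Ex$, where $p$ stands for a short job and $x$ for a long one. An algorithm is \emph{postponing} if each tested short job directly follows its test and the tested long jobs come last.

Let $\ALG$ be the sum of completion times of the algorithm. With $\ell$ long jobs, the optimum is
\[
\OPT=P+x\binom{\ell+1}2,\qquad P=p\binom{n+1}2 .
\]
The competitive ratio is the maximum of $\ALG/\OPT$ over all $2^n$ inputs. All algorithms in this paper are deterministic.

For $r\ge0$ we define the \emph{payoff} $G=\ALG-(1+r)\OPT$. An algorithm \emph{wins} at $r$ if $G\le0$ on every input. We write $r^*$ for the least $r$ at which some algorithm of the model under discussion wins, so the optimal ratio is $1+r^*$. Unless we say otherwise, $r$ is fixed, and
\[
y=rx,\qquad \kappa=2x+y,\qquad N(z)=\max\{0,\lceil z/\kappa\rceil\},
\]
\[
S(z)=\sum_{i\ge0}\max\{0,z-i\kappa\}=\int_{-\infty}^zN(t)\,dt .
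\]

\subsection*{Rank}

The \emph{rank} of a test or an execution is the number of jobs that are unfinished when it starts. Each action contributes its length times its rank to $\ALG$. An \emph{inversion} is a pair consisting of a long job and a short job executed after it. The ranks of the long jobs add up to $\binom{\ell+1}2$ plus the number of inversions. Therefore
\begin{equation}\label{eq:excess}
\ALG-\OPT=(\text{total rank of the tests})+x\cdot(\text{number of inversions}).
\end{equation}

\subsection*{Two algorithmic models}

A \emph{non-adaptive} algorithm fixes its word $u\in\{T,E\}^n$ in advance, but remains free to choose when to execute the tested jobs. An \emph{adaptive} algorithm may base every decision on the history. A \emph{three-phase strategy} is a postponing algorithm whose decisions have the form $E^*T^*E^*$ on every input. Phases may be empty.

\section{Dominance properties}

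A \emph{record} is a word of length at most $n$ over the three letters $E,\Tp,\Tx$. It is a history in which the lengths of the untested jobs are hidden. We denote the numbers of letters $E,\Tp,\Tx$ by $k,c,d$, and the number of tests by $a=c+d$. For letters $A,B$, let $[A,B]$ count the pairs of places in a word at which an $A$ precedes a $B$. Define
\begin{align*}
\zeta(c,d)&=x(n-a-1)-y(d+1),\\
F(c,d)&=an-\binom c2-rP-y\binom{d+1}2+S(\zeta(c,d)),\\
\Phi(w)&=F(c,d)-[\Tp,\Tx]-[E,\Tx]+(x-1)[E,\Tp].
\end{align*}
We will often use the following \emph{exchange rule}: moving a letter $\Tx$ one place to the left, past a $\Tp$ or an $E$, increases $\Phi$ by $1$. We also put
\[
F_k(c,d)=\Phi\big(E^k(\Tx)^d(\Tp)^c\big)=F(c,d)+k(xc-a).
\]

\begin{lemma}\label{lem:upper}
If a postponing algorithm makes no test after the record $w$, then $G\le\Phi(w)$. Equality holds if $N(\zeta(c,d))\ge k$ and exactly the first $N(\zeta(c,d))$ untested jobs are long.
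\end{lemma}
\begin{proof}
Let $b$ of the $n-a$ untested jobs be long. The rank of a test is $n$ minus the number of earlier letters $\Tp$ and $E$. By \eqref{eq:excess}, counting pairs in the complete history,
\[
G=an-\binom c2-[\Tp,\Tx]-[E,\Tx]-[E,\Tp]+x[\Ex,\Tp]+x[\Ex,\Ep]-rP-y\binom{b+d+1}2 .
\]
We have $[\Ex,\Tp]\le[E,\Tp]$ and $[\Ex,\Ep]\le b(n-a-b)$. Both are equalities if $b\ge k$ and the long untested jobs come first. Finally, with $\zeta=\zeta(c,d)$,
\begin{equation}\label{eq:b}
xb(n-a-b)-y\binom{b+d+1}2=-y\binom{d+1}2+\sum_{i=0}^{b-1}(\zeta-i\kappa).
\end{equation}
The last sum has maximum $S(\zeta)$, attained at $b=N(\zeta)\le n-a$.
\end{proof}

The next lemma measures the effect of one more long tested job. Let
\[
\mu(c,d)=y(d+1)+\int_{\zeta(c,d)-y}^{\zeta(c,d)}N(t)\,dt\ \ge\ 0 .
\]

\begin{lemma}\label{lem:concave}
For $c\ge1$ we have $F(c-1,d+1)-F(c,d)=c-1-\mu(c,d)$, and both $\mu(c-1,d+1)$ and $\mu(c,d+1)$ are at least $\mu(c,d)$. In particular, $F$ and $F_k$ are concave along each line $c+d=a$, with second differences at most $-1$.
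\end{lemma}
\begin{proof}
The identity follows from $\zeta(c-1,d+1)=\zeta(c,d)-y$. In both comparisons the first term of $\mu$ grows by $y$, and the interval of integration moves to the left by $y$ or by $x+y$. Both shifts are less than $\kappa$. Hence the integrand drops by at most $1$ and the integral by at most $y$.
\end{proof}

We turn to the adversary. Consider a history with $b$ letters $\Ex$ and $d$ letters $\Tx$, after which $f$ jobs remain to be handled. Put
\[
z=x(f-1-b)-y(b+d+1).
\]
The letters $\Tp$ and $\Ep$ decrease $z$ by $x$, the letter $\Tx$ decreases it by $x+y$, and $\Ex$ decreases it by $\kappa$. Since $z\le x(f-1)$ and $\kappa\ge2x$,
\begin{equation}\label{eq:half}
N(z)\le\lfloor f/2\rfloor .
\end{equation}
The position is \emph{open} if $d<(x-1)N(z)$, and \emph{closed} otherwise. An open position has $z>0$ and $x>1$, and it stays open if $d$ is lowered or $z$ is raised. Thus all positions after a closed one are closed. The \emph{default rule} of the adversary makes every tested job short, and makes an untested job long exactly when $z>0$.

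Given a record $w$, read each $E$ as $\Ex$, so that $z=\zeta(c,d)-\kappa k$ at its end. We call $w$ \emph{sound} if
\begin{enumerate}
\item[(i)] $k=0$ or $z>-\kappa$ at the end of $w$, and
\item[(ii)] every letter $\Tx$ of $w$ is played at an open position.
\end{enumerate}

\begin{lemma}\label{lem:lower}
Suppose that a play begins with a sound record $w$ whose untested jobs are all long. Suppose that afterwards the adversary follows the default rule and tests are made only at closed positions. Then $G\ge\Phi(w)$, no matter when the algorithm executes the tested jobs.
\end{lemma}
\begin{proof}
Assume first that the algorithm is postponing. For a history $h$, let $V(h)$ be $S(z)$ plus the payoff of $h(\Ep)^f$. Changing the first of these trailing letters $\Ep$ into $\Ex$ adds $f-1-b$ inversions and increases $r\cdot\OPT$ by $y(b+d+1)$. It therefore adds $z$ to the payoff. It follows that $V(h)$ is the payoff under the default rule when no further test is made. In that play the next $N(z)$ jobs are long. At the end of $w$, condition (i) gives $N(\zeta(c,d))=k+N(z)$, so $V=\Phi(w)$ by Lemma~\ref{lem:upper}.

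A later untested job leaves $V$ unchanged. A later test has rank $f+d$ and is made at a closed position. By \eqref{eq:half} it changes $V$ by
\[
f+d-S(z)+S(z-x)\ \ge\ f+d-xN(z)\ \ge\ f-N(z)\ \ge\ 0 .
\]
At the end of the play $V=G$. This proves the lemma for postponing algorithms.

For a general algorithm we turn its schedule into the postponing schedule with the same history, without increasing \eqref{eq:excess}. Moving each tested short job next to its test creates no inversion and raises the rank of no test. We then move the tested long jobs to the end, one at a time. Let $J$ be such a job, and let $s$ short jobs be executed after it. The move saves $xs$ and costs one unit for each test after $J$. Here $x>1$ by (ii). At most $s$ of these tests are of type $\Tp$, so it is enough to show that at most $(x-1)s$ are of type $\Tx$.

Suppose there is at least one, and let $f,d,z$ describe the position just before the last $\Tx$. Then at most $d$ tests of type $\Tx$ follow $J$. By (i) and the default rule, every $\Ex$ of the play occurs at a position with positive $z$. So by \eqref{eq:half} at most $\lfloor(f-1)/2\rfloor$ of the last $f-1$ jobs are long, and $s\ge\lfloor f/2\rfloor\ge N(z)$. Condition (ii) now gives $d<(x-1)s$.
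\end{proof}

If $x\le1$, all positions are closed. Lemmas~\ref{lem:upper} and~\ref{lem:lower} for the empty record then show that some algorithm wins exactly when $F(0,0)\le0$, and that $E^n$ wins in this case. This gives Theorems~\ref{thm:na} and~\ref{thm:ad} below for $x\le1$, with the first two phases empty. In their proofs and in Lemmas~\ref{lem:prefix} to~\ref{lem:key} we assume $x>1$.

\section{Non adaptive algorithms}

Fix $u\in\{T,E\}^n$, and let $e_1\le e_2\le\cdots$ be the numbers of letters $E$ before its successive tests. For $0\le d\le j$, let $w(j,d)$ be the record obtained by cutting $u$ right after its $j$-th test and making exactly the first $d$ tested jobs long. The record $w(0,0)$ is empty. We write
\begin{equation}\label{eq:phij}
\Phi_j(d)=\Phi(w(j,d))=F(j-d,d)-\sum_{i\le j}e_i+x\sum_{d<i\le j}e_i .
\end{equation}
For $d<j$, Lemma~\ref{lem:concave} gives $\Phi_j(d+1)-\Phi_j(d)=j-d-1-xe_{d+1}-\mu(j-d,d)$. By the two inequalities on $\mu$, the function $\Phi_j$ is concave and, if $u$ has more than $j$ tests,
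\begin{equation}\label{eq:diag}
\Phi_j(d+1)-\Phi_j(d)\ \ge\ \Phi_{j+1}(d+2)-\Phi_{j+1}(d+1).
\end{equation}

\begin{lemma}\label{lem:prefix}
If a non-adaptive algorithm with word $u$ wins, then there is $j$ such that $\Phi_j(d)\le0$ for all $0\le d\le j$.
\end{lemma}
\begin{proof}
Suppose that every $\Phi_j$ takes a positive value. Call $(j,d)$ \emph{good} if $w(j,d)$ is sound and $\Phi_j(d)>0$. The pair $(0,0)$ is good. Let $(j,d)$ be the lexicographically largest good pair. The adversary plays $w(j,d)$ with long untested jobs, and then follows the default rule. If there is no further test, or if test $j+1$ is made at a closed position, Lemma~\ref{lem:lower} gives $G>0$, a contradiction.

So the position before test $j+1$ is open. Its value $z^*$ of $z$ is positive. Hence all untested jobs so far were long, and
\[
z^*=x(n-j-1)-y(d+1)-\kappa e_{j+1}.
\]
We claim that $w(j',d')$ is sound whenever $j'\in\{j,j+1\}$ and $d'\le\min\{j',d+1\}$. At its end, $z\ge z^*-x-y>-\kappa$. Its $i$-th letter $\Tx$ is played after $i-1\le d$ such letters and with $z=x(n-i)-yi-\kappa e_i\ge z^*$, so at an open position. This proves the claim.

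By maximality, $\Phi_{j+1}(d')\le0$ for all $d'\le d+1$. As $\Phi_{j+1}$ is concave and somewhere positive, we get $d<j$ and $\Phi_{j+1}(d+2)>\Phi_{j+1}(d+1)$. Then \eqref{eq:diag} yields $\Phi_j(d+1)>\Phi_j(d)>0$. So $(j,d+1)$ is good, contradicting maximality.
\end{proof}

We now gather the tests into one block.

\begin{lemma}\label{lem:block}
If $\Phi_a(d)\le0$ for all $0\le d\le a$, then there is $0\le k\le n-a$ such that $F_k(c,a-c)\le0$ for all $0\le c\le a$.
\end{lemma}
\begin{proof}
For $a=0$ take $k=0$. Otherwise write $e_1+\dots+e_a=ka+q$ with $0\le q<a$, and put
\[
\varphi(c)=F_k(c,a-c),\qquad \psi(c)=\varphi(c)+xc-a .
\]
The last $c$ of the numbers $e_1,\dots,e_a$ sum to at least $kc+\min\{q,c\}$. Indeed, either they are all at least $k+1$, or all the others are at most $k$. So \eqref{eq:phij} gives
\[
\varphi(c)\le q-x\min\{q,c\}.
\]
If $q=0$ we are done, as $k\le e_a\le n-a$.

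Let $q>0$. Then $k+1\le e_a\le n-a$ and $\psi(c)=F_{k+1}(c,a-c)$. We have $\varphi(c)\le0$ for $c\ge q$, and $\psi(c)\le q-a<0$ for $c\le q$. If neither $k$ nor $k+1$ works, there are $c_0<q<c_1$ with $\varphi(c_0)>0$ and $\psi(c_1)>0$. Concavity gives $\psi(q+1)>\psi(q)$. The second differences of $\psi$ are at most $-1$, so $\psi(c+1)-\psi(c)>1$ for all $c<q$. Therefore
\[
\psi(q)>\psi(c_0)+q-c_0>(x-1)c_0+q-a\ge q-a,
\]
a contradiction.
\end{proof}

Define
\[
X(k,a,b,d)=an-\binom{a-d}2+k\big(x(a-d)-a\big)+xb(n-a-b).
\]

\begin{theorem}\label{thm:na}
For all $n,p,x$, the optimal ratio of deterministic non-adaptive algorithms is $1+r^*$, where
\begin{equation}\label{eq:minmax}
r^*=\min_{\substack{k,a\ge0\\ k+a\le n}}\ \max_{\substack{0\le b\le n-a\\ 0\le d\le a}}\ \frac{X(k,a,b,d)}{P+x\binom{b+d+1}2}
\end{equation}
and all variables are integers. For any minimizer $(k,a)$, the three-phase strategy $E^kT^aE^{n-k-a}$ attains this ratio.
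\end{theorem}
\begin{proof}
By \eqref{eq:b}, the inner maximum is at most $r$ exactly when $F_k(a-d,d)\le0$ for all $d$. In that case $E^kT^aE^{n-k-a}$ wins at $r$, by Lemma~\ref{lem:upper} and the exchange rule. Conversely, if any non-adaptive algorithm wins at $r$, Lemmas~\ref{lem:prefix} and~\ref{lem:block} provide such a pair $(k,a)$.
\end{proof}

The second part of the next theorem uses the following result of Ari and Hildebrand~\cite{ari}; see also \cite[Appendix~G]{delpia} for the statement and further references. \emph{In every fixed dimension there is a polynomial-time algorithm that, given a rational quadratic polynomial and a rational polytope, finds a minimizer of the polynomial among the integer points of the polytope, or reports that there is no such point.} The polynomial need not be convex.

\begin{theorem}\label{thm:natime}
An optimal deterministic non-adaptive strategy and its ratio can be computed with $O(n\log^2n)$ arithmetic operations. If $p$ and $x$ are rational, then $k,a,r^*$ can also be computed in time polynomial in the binary length of $n,p,x$.
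\end{theorem}
\begin{proof}
Fix $k$ and $a$, and let $M(\ell)$ be the maximum of $X$ subject to $b+d=\ell$. Finding it means maximizing a concave quadratic over an interval of integers, which takes constant time. The function $X$ is the sum of a concave function of $b$ and a concave function of $d$, so $M$ is concave. Also $X\ge a(n-k)-\binom a2\ge0$.

Put $B(\ell)=P+x\binom{\ell+1}2$. For any $\ell$ and $\rho=M(\ell)/B(\ell)\ge0$, the function $M-\rho B$ is concave and vanishes at $\ell$. If it is positive at $\ell+1$, all maximizers of $M/B$ exceed $\ell$. Otherwise some maximizer is at most $\ell$. Binary search thus finds the inner maximum in \eqref{eq:minmax} in time $O(\log n)$. For fixed $a$ this is a maximum of affine functions of $k$, hence convex in $k$, and a second binary search finds the best $k$. Trying all $a$ takes time $O(n\log^2n)$.

For the second claim, fix a rational $r\ge0$ and let $Q=X-rB(b+d)$. This is a quadratic polynomial in $(k,a,b,d)$, and $r\ge r^*$ exactly when $\min_{k,a}\max_{b,d}Q\le0$.

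For fixed $k,a$, the function $Q$ is a sum of concave functions of $b$, of $d$ and of $b+d$. We claim that a feasible point $v=(b,d)$ is a maximizer if no feasible step among $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$ improves it. This is a standard fact of discrete convexity \cite{murota}, and the proof is short. Let $v'$ be a strictly better feasible point closest to $v$ in the $1$-norm. If the coordinates of $v'-v$ have strictly opposite signs, let $s$ be their sign vector. Otherwise let $s$ be a unit coordinate step from $v$ towards $v'$. The step $s$ either fixes each of $b,d,b+d$ or moves it one unit towards its value at $v'$. Concavity then gives $Q(v+s)-Q(v)\ge Q(v')-Q(v'-s)>0$, which proves the claim.

For each of the six steps, being infeasible or not improving is a disjunction of at most three weak linear inequalities in the integers $k,a,b,d$. The quadruples in which $(b,d)$ is a best response to $(k,a)$ are therefore the integer points of a union of at most $3^6$ rational polytopes in dimension four. Minimizing $Q$ over each of them with the quoted result decides whether $r\ge r^*$ in polynomial time.

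The strategy $E^n$ shows that $r^*\le x/p$, and by \eqref{eq:minmax} the number $r^*$ is a fraction of polynomial binary length. Bisection followed by continued fraction rounding finds it exactly. A last call at $r=r^*$ returns $k$ and $a$.
\end{proof}

\section{Adaptive model}

We first estimate the effect of a test that reveals a short job. Put
\[
\theta=\frac x\kappa=\frac1{2+r},\qquad \delta=\theta x-1,\qquad \eta=(1-\theta)x .
\]
Then $\delta<\eta$ and $\delta+\eta=x-1$. For a record $w$ define
\[
\lambda(w)=(x-1)k+\eta d-\delta(n-c),
\]
and for $|w|<n$ let $\gamma(w)=\Phi(w\,\Tp)-\Phi(w)$.

\begin{lemma}\label{lem:gamma}
We have $\min\{0,\lambda(w)\}\le\gamma(w)\le\lambda(w)+\eta$. Moreover, for $0\le t<n-|w|$,
\begin{equation}\label{eq:swap}
\Phi\big(w\,\Tx(\Tp)^t\big)\le\Phi\big(w(\Tp)^{t+1}\big)+t .
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta=\zeta(c,d)$ and $D(\zeta)=S(\zeta)-S(\zeta-x)$. Then $\gamma(w)=n-c+(x-1)k-D(\zeta)$. From $\theta(x+y)=\eta$ we get $\theta\zeta=(1+\delta)(n-c)-\eta(d+1)$, and so
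\[
\gamma(w)=\lambda(w)+\eta-\big(D(\zeta)-\theta\zeta\big).
\]
On $[0,\kappa]$ we have $D(\zeta)=\min\{\zeta,x\}$, and $D(\zeta+\kappa)=D(\zeta)+x$ for $\zeta\ge0$. Hence $0\le D(\zeta)-\theta\zeta\le\eta$ for $\zeta\ge0$, which gives both bounds. For $\zeta<0$ we have $D(\zeta)=0$, so the upper bound still holds and $\gamma(w)\ge0$.

By Lemma~\ref{lem:concave}, the two values of $\Phi$ in \eqref{eq:swap} differ by $t-xk-\mu(c+t+1,d)\le t$.
\end{proof}

A \emph{witness} for a record $w$ is a word $\sigma\in\{\Tp,\Tx\}^{n-|w|}$ such that $\Phi(w\sigma')>0$ for every prefix $\sigma'$ of $\sigma$, including the empty one. We call $w$ \emph{safe} if it has a witness, and \emph{strong} if $wE^j$ is safe for all $0\le j\le n-|w|$.

A strong record gives the adversary an answer to every three-phase continuation, but these answers may be different for different $j$. The following lemma shows that a single answer to the next test serves all $j$ at once. It is the main step of the paper.

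\begin{lemma}\label{lem:key}
If $w$ is strong and $|w|<n$, then $w\,\Tx$ or $w\,\Tp$ is strong.
\end{lemma}
\begin{proof}
If $\delta\le0$, then $\lambda\ge0$ and hence $\gamma\ge0$ for all records. Appending $E$ does not change $\Phi$, so $w\,\Tp$ is strong. We may therefore assume $\delta>0$, which implies $x>2$ and $\eta<x-1$.

\medskip\noindent\emph{Case 1: $w$ has a witness $\sigma$ starting with $\Tx$.}
Then $w\,\Tx$ is safe. Let $1\le j<n-|w|$, and let $\tau$ be a witness for $wE^j$ that starts with exactly $i\ge0$ letters $\Tp$. Delete the first $\Tx$ from $\tau$, or its last letter if it has no $\Tx$. We show that the resulting word is a witness for $w\,\Tx\,E^j$.

A prefix of length at least $i$ has the form $(\Tp)^i\tau'$, where $(\Tp)^i\Tx\,\tau'$ is a prefix of $\tau$. The exchange rule gives
\[
\Phi\big(w\,\Tx\,E^j(\Tp)^i\tau'\big)\ge\Phi\big(wE^j(\Tp)^i\Tx\,\tau'\big)>0 .
\]
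Every other prefix is $(\Tp)^{L-1}$ for some $1\le L\le i$. Consider
\[
\varphi(t)=\Phi\big(w(\Tx)^tE^j(\Tp)^{L-t}\big),\qquad 0\le t\le L .
\]
We need $\varphi(1)>0$. The three pair counts in the definition of $\Phi$ are affine in $t$, so $\varphi$ is concave by Lemma~\ref{lem:concave}. As $(\Tp)^L$ is a prefix of $\tau$, we have $\varphi(0)>0$. Let $\sigma'$ be the prefix of $\sigma$ of length $L$, and let it contain $t\ge1$ letters $\Tx$. Using $x>1$ and then the exchange rule,
\[
\varphi(t)\ge\Phi\big(w(\Tx)^t(\Tp)^{L-t}\big)\ge\Phi(w\sigma')>0 .
\]
Concavity gives $\varphi(1)>0$. Hence $w\,\Tx$ is strong.

\medskip\noindent\emph{Case 2: every witness for $w$ starts with $\Tp$.}
Then $w\,\Tp$ is safe. For $j\ge1$ we show that the word consisting only of letters $\Tp$ is a witness for $w\,\Tp\,E^j$. Since
\[
\Phi\big(w\,\Tp\,E^j(\Tp)^{L-1}\big)=\Phi\big(w(\Tp)^L\big)+j(x-1)(L-1),
\]
it is enough to prove
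\begin{equation}\label{eq:goal}
\Phi\big(w(\Tp)^L\big)>-(x-1)(L-1)\qquad\text{for }1\le L\le n-|w| .
\end{equation}
Choose a witness $\sigma$ for $w$ with the least number $i\ge1$ of leading letters $\Tp$. For $L\le i$ the inequality is clear. So let $L=i+t$ with $t\ge1$. Then $\sigma=(\Tp)^i\Tx\,\sigma'$ for some word $\sigma'$. Put $v=w(\Tp)^{i-1}\Tx$.

By the choice of $i$, the word $(\Tp)^{i-1}\Tx\,\Tp\,\sigma'$ is not a witness. Its prefixes of length less than $i$ are prefixes of $\sigma$. Its prefixes of length more than $i$ give a value of $\Phi$ larger by $1$ than those of $\sigma$. It follows that
\[
\Phi(v)\le0\qquad\text{and}\qquad\Phi(v\,\Tp)>1 .
\]
Thus $\gamma(v)>1$, and $\lambda(v)>1-\eta>2-x$ by Lemma~\ref{lem:gamma}. Appending $\Tp$ increases $\lambda$. By the same lemma, each further $\Tp$ therefore decreases $\Phi$ by at most $x-2$, and
\[
\Phi\big(v(\Tp)^t\big)>1-(t-1)(x-2).
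\]
Now \eqref{eq:swap}, applied to $w(\Tp)^{i-1}$, gives
\[
\Phi\big(w(\Tp)^L\big)>1-(t-1)(x-2)-t=-(x-1)(t-1).
\]
This implies \eqref{eq:goal}, so $w\,\Tp$ is strong.
\end{proof}

\begin{algorithm}[ht]
\caption{The adaptive three-phase strategy with parameters $k$ and $r$}
\label{alg:three}
\begin{algorithmic}[0]
\State Execute $k$ jobs untested and set $w=E^k$
\While{$\Phi(w)>0$ and $|w|<n$}
  \State Test the next job and append the outcome to $w$
  \State Execute this job if it is short
\EndWhile
\State Execute the remaining untested jobs, then the tested long jobs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ad}
For all $n,p,x$ and $r\ge0$, some deterministic adaptive algorithm wins at $r$ if and only if $E^k$ is not safe for some $0\le k\le n$. For any such $k$, Algorithm~\ref{alg:three} wins at $r$. In particular, at $r=r^*$ it is a three-phase strategy that is optimal among all deterministic adaptive algorithms.
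\end{theorem}
\begin{proof}
If $E^k$ is not safe, no sequence of test outcomes keeps $\Phi$ positive up to and including length $n$. So Algorithm~\ref{alg:three} leaves its loop with $\Phi(w)\le0$, and it wins by Lemma~\ref{lem:upper}.

Now suppose that every $E^k$ is safe, which means that the empty record is strong. Consider any algorithm. While the position is open, the adversary keeps the record strong. It makes untested jobs long, and appending $E$ to a strong record gives a strong record by definition. It answers tests as in Lemma~\ref{lem:key}.

A closed position is reached at the latest when $f=0$. Let $w$ be the record at the first closed position. It is strong, so $\Phi(w)>0$. Each of its letters was played at an open position, where $z>0$, and a letter decreases $z$ by at most $\kappa$. Hence $w$ is sound. The adversary now switches to the default rule, and Lemma~\ref{lem:lower} gives $G>0$.
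\end{proof}

It remains to evaluate this criterion quickly.

\begin{lemma}\label{lem:decide}
Given $r\ge0$, one can find with $O(n\log n)$ arithmetic operations a value $k$ such that $E^k$ is not safe, or report that there is none.
\end{lemma}
\begin{proof}
Every value of $F_k$ can be computed in constant time. If $F(0,0)\le0$, return $k=0$. So let $F(0,0)>0$. If $x\le1$, no algorithm wins, and there is no such $k$. For $x>1$, Lemma~\ref{lem:gamma} shows that $E^k$ is safe whenever $\delta\le0$ or $\lambda(E^k)\ge0$. We are left with $\delta>0$ and the values $k<\delta n/(x-1)$.

\paragraph{The grid.}
Fix such a $k$. A word $\sigma$ of test outcomes is a walk on the cells $(c,d)$, starting at $(0,0)$, and
\[
\Phi(E^k\sigma)=F_k(c,d)-[\Tp,\Tx].
\]
We call $d$ the \emph{row} and $c$ the \emph{column} of a cell. The value of $\lambda$ depends only on the cell. It grows by $\delta$ with a $\Tp$ step and by $\eta$ with a $\Tx$ step. A cell is \emph{early} if $\lambda<-\eta$, \emph{critical} if $-\eta\le\lambda<0$, and \emph{late} if $\lambda\ge0$.

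Both $\eta$ and $x-1$ exceed $\delta$, so a cell that is not late has $k+c+d<n$. The cell $(0,0)$ is not late, no step leads from an early cell to a late one, and a $\Tx$ step from a critical cell leads to a late one. Hence every walk of length $n-k$ visits a critical cell, and all the critical cells it visits lie in one row, its \emph{crossing row}. We only consider rows $d$ for which $(0,d)$ is not late. In each of them the critical cells form a nonempty interval of size at most
\[
m=\min\{n,\ \eta/\delta+1\}.
\]

By Lemma~\ref{lem:gamma}, including \eqref{eq:swap} with $t=0$, both steps out of an early cell decrease $\Phi$, while a $\Tp$ step out of a late cell does not. Therefore $E^k$ is safe exactly when some walk has $\Phi>0$ at its critical cells and at its first late cell.

\paragraph{One crossing row.}
We can decide in time $O(m)$ whether a witness with crossing row $d$ exists. For each critical cell of that row, we compute the least count $I=[\Tp,\Tx]$ of a walk that reaches it with $\Phi>0$ at all its critical cells. We set $I=0$ on early cells, since the walk $(\Tx)^*(\Tp)^*$ reaches them through early cells only. For the other cells we use
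\[
I(c,d')=\min\{I(c-1,d'),\ I(c,d'-1)+c\},\qquad I(0,0)=0,
\]
omit predecessors outside the grid, and replace the result by $\infty$ unless it is less than $F_k(c,d')$. The predecessors of a critical cell of row $d$ are early or are critical cells of the same row, so we can proceed by increasing $c$. We then apply the same rule to the late successors of these cells, allowing only predecessors that are critical cells of row $d$. The witness exists exactly when one of these late cells receives a finite value.

\paragraph{Finding the crossing row.}
To \emph{probe} row $d$, we evaluate $F_k$ on its critical cells and on its first late cell. If all values are positive, then $(\Tx)^d(\Tp)^{n-k-d}$ is a witness. Otherwise we have found a cell $(c,d)$ with $F_k(c,d)\le0$ and $-\eta\le\lambda<\delta$. Every witness visits a cell $(c',d')$ with $c'+d'=c+d$, and there $F_k(c',d')>0$. Lemma~\ref{lem:concave} tells us on which side this cell lies.
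\begin{itemize}
\item If $d\ge1$ and $F_k(c+1,d-1)>F_k(c,d)$, then $d'<d$ and $c'>c$. All cells of the witness in rows greater than $d$ have column greater than $c$, so they are late. The crossing row is at most $d$.
\item Otherwise $d'>d$ and $c'<c$. All cells of the witness in rows less than $d$ have column less than $c$, so they are early. The crossing row is at least $d$.
\end{itemize}
Binary search with $O(\log n)$ probes thus finds a witness or leaves at most two possible crossing rows, which we check as above.

This takes time $O(m\log n)$ for each $k$. Using $\delta+\eta=x-1$, the number of values of $k$ times $m$ is at most
\begin{equation}\label{eq:total}
\frac{\delta n}{x-1}\Big(\frac\eta\delta+1\Big)+n=2n ,
\end{equation}
which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:adtime}
For all $n,p,x$, an optimal deterministic adaptive strategy and its ratio can be computed with $O(n\log^4n)$ arithmetic operations. The strategy then uses $O(1)$ operations per job on every input.
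\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ad}, the procedure of Lemma~\ref{lem:decide} decides whether $r\ge r^*$. We find $r^*$ by Megiddo's parametric search~\cite{megiddo}.

First we arrange the procedure so that it accesses $r$ only through signs of affine functions of $r$. The quantities $\zeta-i\kappa$, $(2+r)\delta$, $(2+r)\lambda$ and $(2+r)(\lambda+\eta)$ are affine in $r$. So the range of $k$, the range of rows, the ends of a critical interval and each number $N(\zeta)$ can be found by binary searches with $O(\log n)$ sign queries. Once $N(\zeta)$ is known, $F_k(c,d)$ is affine in $r$ as well. The recurrence for $I$ only compares $F_k(c,d)$ with integers between $0$ and $n^2$. We locate each value it needs among these integers beforehand, by one more binary search, and then the recurrence does not access $r$ at all.

We treat all values of $k$, and all cells of a row, side by side. The queries then form $O(\log^2n)$ rounds, and the queries of a round depend only on the answers of earlier rounds. By \eqref{eq:total}, each round has $O(n)$ queries.

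One call of the procedure checks whether $r^*=0$. If not, we maintain an interval $(\alpha,\beta]$ containing $r^*$, initially $(0,x/p]$, and simulate the rounds for all $r\in(\alpha,\beta)$ at once. In each round we sort the roots of the nonconstant queried functions. With $O(\log n)$ calls of the procedure we shrink the interval until no root lies in its interior. All signs are then constant on $(\alpha,\beta)$, and we pass to the next round. A round costs $O(n\log^2n)$, so the total is $O(n\log^4n)$.

At the end, the procedure has the same answer for all $r\in(\alpha,\beta)$. Just above $\alpha$ this answer is $r<r^*$, so $r^*=\beta$. A last call at $r^*$ gives $k$. Algorithm~\ref{alg:three} only has to store $c$, $d$ and $[\Tp,\Tx]$, from which it obtains $\Phi(w)$ in constant time.
\end{proof}

\section{Conclusion}

For two job lengths and unit tests, three phases are exactly optimal among deterministic strategies for every number of jobs, and an optimal strategy can be found in near-linear time in both models. We do not know whether the adaptive game, like the non-adaptive one, can be solved in time polynomial in the binary length of $n,p,x$. It also remains open whether a bounded number of phases suffices when the lengths range over an interval, as in the generalization proposed in \cite{oracle}.

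\begin{thebibliography}{99}

\bibitem{albers}
S.~Albers and A.~Eckl.
Explorable uncertainty in scheduling with non-uniform testing times.
arXiv:2009.13316, 2020.

\bibitem{ari}
C.~Ari and R.~Hildebrand.
Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization.
arXiv:2609.17889, 2026.

\bibitem{delpia}
A.~Del Pia.
Two-stage mixed-integer quadratic programming in polynomial time.
arXiv:2611.14837, 2026.

\bibitem{dogeas}
K.~Dogeas, T.~Erlebach, and Y.-C.~Liang.
Scheduling with obligatory tests.
arXiv:2406.16734, 2024.

\bibitem{oracle}
F.~Dufossé, C.~Dürr, N.~Nadal, D.~Trystram, and Ó.~C.~Vásquez.
Scheduling with a processing time oracle.
\emph{Applied Mathematical Modelling}, 104:701--720, 2022. arXiv:2005.03394.

\bibitem{durr}
C.~Dürr, T.~Erlebach, N.~Megow, and J.~Meißner.
An adversarial model for scheduling with testing.
\emph{Algorithmica}, 82:3630--3675, 2020.

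\bibitem{kahan}
S.~Kahan.
A model for data in motion.
In \emph{Proceedings of the 23rd ACM Symposium on Theory of Computing}, 1991.

\bibitem{levi}
R.~Levi, T.~Magnanti, and Y.~Shaposhnik.
Scheduling with testing.
\emph{Management Science}, 65(2):776--793, 2019.

\bibitem{megiddo}
N.~Megiddo.
Applying parallel computation algorithms in the design of serial algorithms.
\emph{Journal of the ACM}, 30(4):852--865, 1983.

\bibitem{murota}
K.~Murota.
\emph{Discrete Convex Analysis}.
SIAM, 2003.

\bibitem{rozhon}
V.~Rozhoň.
Test or run? Scheduling jobs of unknown length.
arXiv:2608.30911, 2026.

\end{thebibliography}

\end{document}
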